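# Externalities and the Limits of Continuous Queries in Fair Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** In chore division with externalities, an agent's disutility depends on who receives each part of the chore. Proportional, swap envy-free and swap stable allocations exist, but the extended Robertson–Webb queries cannot always find them. It has been open whether some better query model can. We answer this question for *regular* protocols, a class containing every finite protocol built from continuous real-valued queries, continuous operations and comparisons. The whole chore must be allocated, with finitely many cuts. For each of the three notions, a finite regular protocol for $n$ agents exists if and only if some $n-1$ agents may answer queries jointly. In particular, for $n\ge3$ there is none that questions one agent at a time. This follows from a theorem about all fairness notions given by finitely many weak linear inequalities: whatever a finite regular protocol can solve can also be solved by evaluating intervals and asking for cuts that satisfy linear equations. When each query concerns a single density, these are the Robertson–Webb queries, so that model is universal for such notions. The impossibility proof combines round elimination with a Borsuk–Ulam theorem for products of spheres.

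**Keywords:** Chore Division · Externalities · Query Models · Fair Division

## 1 Introduction

A fair division protocol learns about the agents' preferences by asking questions. In the standard model of Robertson and Webb [19], an agent either evaluates an interval or cuts off a piece of prescribed value. These queries suffice for envy-free division of a cake [7,4,3] and of a chore [13,15]. They do not suffice for perfect or equitable division [19,18].

An impossibility result of this kind has two possible explanations. The questions may be badly chosen, or no finite conversation may be enough. The distinction matters especially under externalities. There each agent has one density for every possible recipient, and it is not clear which questions one should ask about them. This paper shows that, for protocols whose answers and computations are continuous, the difficulty does not lie in the choice of questions.

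### 1.1 Previous Work: Protocols with Externalities

Velez [24] introduced swap envy-freeness. Brânzei, Procaccia and Zhang [10] defined cake cutting with externalities, introduced swap stability, and proved existence. They also extended the Robertson–Webb queries to the new densities and showed that the extension admits no finite proportional protocol, even for two agents.

Sanpui [20] developed the model for chores. For two agents he gave a cut-and-choose argument that needs a richer question: one agent cuts so as to be indifferent to a swap. He identified as a significant open problem the existence of a query model, with efficient protocols, for swap envy-free and swap stable allocations among any number of agents.

### 1.2 Related Works

The impossibility results for exact fairness that we know [19,23,18,10,21] are proved for evaluation and cut queries. Brânzei and Nisan [8] allow arbitrary messages, but count bits and study approximate fairness. Approximately perfect divisions can be found by finite protocols [9,2], so our concern is exactness. For indivisible items with externalities, see [17,12].

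We use several ideas from elsewhere.

- Communication by real-valued messages under a regularity assumption was studied by Abelson [1].
- Our hard instances give different agents overlapping information, as in the number-on-the-forehead model [11]. The idea of sharing one message among many copies of an instance, round after round, comes from the pointer-jumping lower bound of Viola and Wigderson [25].
- The Euler class computation is of the kind introduced by Fadell and Husseini [14]. Simon [22] applied such computations to Fourier coefficients.
- Linear relations among measures govern super envy-free division [5,26].
- Segal-Halevi and Nitzan [21] force an exact division by adding an agent who holds the average of the other measures.

### 1.3 Our Results

All results concern complete allocations with finitely many cuts. Section 2 defines regular protocols. Some restriction of this kind is unavoidable, since one real number can encode a whole density. Section 3 describes an obstruction in linear algebra, which we call a *knot*.

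Section 4 contains the main result, Theorem 1: for a linear fairness notion, knots defeat every regular protocol, whatever its queries are. Section 5 shows that knots are the only obstruction. Together these give the universality of the Robertson–Webb model for linear notions (Corollary 1).

Section 6 settles the question of [20] for regular protocols. A finite protocol exists exactly when some $n-1$ agents can be questioned jointly (Theorem 3). For $n\ge3$ and single-agent queries, swap envy-freeness is already out of reach with one externality, or with arbitrarily weak ones (Theorem 4). It is attainable when agents do not care which other agent receives a piece (Theorem 5). The proofs are in the appendix.

## 2 Preliminaries

The chore is $[0,1]$ and the agents are $N=[n]$. Agent $i$ has integrable densities $v_{i,j}\ge0$ for $j\in N$. If agent $j$ receives $X$, then agent $i$ suffers $V_{i,j}(X)=\int_Xv_{i,j}$. We normalize $\sum_jV_{i,j}([0,1])=1$.

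An *allocation* $A=(A_1,\dots,A_n)$ is a partition of $[0,1]$ into finite unions of intervals, possibly empty. Null sets are ignored. A *cut* is an interior point at which the owner changes.

### 2.1 Fairness notions

**Definition 1 (Fairness with externalities).** An allocation is *proportional* if $\sum_jV_{i,j}(A_j)\le1/n$ for all $i$. It is *swap stable* if
$$V_{i,j}(A_j)+V_{i,k}(A_k)\le V_{i,j}(A_k)+V_{i,k}(A_j)\qquad\text{for all }i,j,k.$$
It is *swap envy-free* if this holds whenever $j=i$.

Swap stability implies the other two notions [20, Lemma 1].

We work more generally with any list $v=(v_1,\dots,v_D)$ of nonnegative integrable densities, not all zero, called an *instance*. Externalities are the case $D=n^2$. Write $V(X)=\int_Xv\in\mathbb R^D$ and $F(x)=V([0,x])$.

**Definition 2 (Linear fairness notion).** A *linear fairness notion* is a set $\mathcal P\subseteq(\mathbb R^D)^n$ defined by finitely many weak linear inequalities. An allocation is *fair* if $(V(A_1),\dots,V(A_n))\in\mathcal P$.

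The notions of Definition 1 are linear. So are classical envy-freeness, equitability and perfection, with equal or unequal entitlements.

**Definition 3 (Type).** The *type* of an instance is the pair $(W,t)$, where $W\subseteq\mathbb R^D$ is the span of the values of all intervals and $t=V([0,1])$. A *class* of instances is a union of types.

A type records the totals of the densities and the linear relations among them. For example, the normalized instances form a class.

Let $\Omega=\Omega(W,t)$ be the set of $C^\infty$ instances of type $(W,t)$ in which each density is either everywhere positive or identically zero. We give $\Omega$ the $C^\infty$ topology. It is an open subset of the affine space $\{v\in C^\infty([0,1],W):\int v=t\}$. It contains instances arbitrarily close to the constant $t$: add to $t$ a small multiple of $\sum_iP_i(x)w_i$, where the $w_i$ form a basis of $W$ and the $P_i$ are independent polynomials of mean zero.

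### 2.2 Protocols

Fix a family of *panels*, which are subsets of $[D]$ covering $[D]$. A panel is a set of densities that may be consulted together, such as those of one agent or of one coalition. Panels may overlap.

**Definition 4 (Protocol).** At each step, as a function of the earlier answers, a *protocol* does one of two things. It halts and outputs an allocation, or it chooses a panel $S$ and a real-valued function of $(v_\kappa)_{\kappa\in S}$ and learns its value. A *finite protocol for a class* halts with a fair allocation on every instance of the class.

No bound on the number of queries is required. An answer consisting of several numbers counts as several steps.

**Definition 5 (Regularity).** A protocol is *steady* on $U\subseteq\Omega$ if, throughout $U$:

- it consults the same finite sequence of panels and then halts;
- its answers are continuous functions of the instance;
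- the number of cuts in its output is bounded.

It is *regular* on a class if, for each type in the class, every nonempty open subset of $\Omega$ contains a nonempty open set on which it is steady.

The output need not be continuous. The following lemma shows how broad the definition is.

**Lemma 1.** *Suppose a finite protocol is built from queries that are jointly continuous in the smooth densities and their real parameters, from continuous operations on real numbers, and from branching on open or closed conditions. Then it is regular.*

This covers Evaluate and Cut queries. It also covers maxima of densities, inner products between densities of one panel, and integrals of arbitrary continuous functions of those densities and their derivatives.

## 3 Forced Equations

Fairness is expressed by inequalities, but on some types these inequalities force equations. Fix a notion $\mathcal P$ and a type $(W,t)$. For a nonempty $J\subseteq N$, thought of as the agents with nonempty pieces, put
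$$\mathcal P_J=\Big\{M\in W^n\cap\mathcal P:\ \sum_jM_j=t,\ \ M_j=0\text{ for }j\notin J\Big\}.$$

**Definition 6 (Availability).** The set $J$ is *available* if, for every $\eta>0$, some $M\in\mathcal P_J$ has the form
$$M_j=w_j(t+\xi_j)\quad(j\in J),\qquad w_j>0,\quad\sum_{j\in J}w_j=1,\quad\|\xi_j\|<\eta. \tag{1}$$

For available $J$, let $E_J$ be the space of all $f=(f_j)\in(W^*)^J$ such that $\sum_{j\in J}f_j(M_j)$ is constant on $\mathcal P_J$. Call the constant $b(f)$. We say that $f$ is *trivial* if all the $f_j$ are equal. For a subspace $E\subseteq E_J$, put
$$\Delta_{jk}(E)=\{f_j-f_k:f\in E\}.$$
These are the functionals on which the equations of $E$ depend when a cut between $j$ and $k$ moves.

For a panel $S$, let $W_S=\{w\in W:w_\kappa=0\text{ for }\kappa\in S\}$ be the directions it cannot see. The annihilator $K_S\subseteq W^*$ of $W_S$ is spanned by the coordinates in $S$.

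**Definition 7 (Knot).** A subspace $C\subseteq E_J$ is a *knot* if it has a nontrivial element and, for all $j,k\in J$, the space $\Delta_{jk}(C)$ is either zero or contained in no $K_S$. The type is *peelable* if $E_J$ contains no knot for some available $J$.

In words, no single panel sees the full effect on a knot of any cut that affects it.

**Example 1.** Take $n\ge2$ classical agents, each her own panel, with $W=\mathbb R^n$ and $t=(1,\dots,1)$. Equitability requires the numbers $V_j(A_j)$ to be equal, so only $J=N$ is available. For $j\ne k$, the space $\Delta_{jk}(E_N)$ contains the sum of coordinates $j$ and $k$, which lies in no $K_S$. Thus $E_N$ is a knot.

**Lemma 2.** *Suppose that $W_S\neq0$ for every panel $S$. Suppose there is $\alpha\in\mathbb R^n$ such that, for every available $J$, the vector $\alpha$ is nonconstant on $J$ and $\sum_j\alpha_jM_j$ is constant on $\mathcal P_J$. Then the type is not peelable.*

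## 4 Nonexistence of Regular Protocols

Put $\Omega_\eta=\{v\in\Omega:\max_x\|v(x)-t\|<\eta\}$. This set is open and nonempty.

**Theorem 1.** *Fix a linear fairness notion, a family of panels, and a type that is not peelable. There is $\eta>0$ such that no protocol is steady and outputs fair allocations throughout a nonempty open subset of $\Omega_\eta$. In particular, the type has no finite regular protocol.*

Against a protocol with $T$ steps we construct $p^T$ instances, arranged in a grid. Changing the $s$-th grid coordinate is invisible to the $s$-th panel. Any fair allocations for these instances must together use at least a constant times $p^T$ different cuts. Yet we can place the grid so that the protocol has at most $p^{T-1}$ different outputs on it.

The first step turns a fair allocation into a system of linear equations.

**Lemma 3.** *For a type that is not peelable there is $\eta>0$ with the following property. For each $m\ge1$ there is a finite list of systems of affine equations, each in unknowns $g_1,\dots,g_c\in W$ with $1\le c\le m$, such that:*

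*(i) for every system, every unknown $g_l$ and every panel $S$, the coefficient of $g_l$ in some equation does not vanish on $W_S$;*

*(ii) if $v\in\Omega_\eta$ and $A$ is fair with at most $m$ cuts, then $(F(x_1),\dots,F(x_c))$ solves a listed system for some cuts $x_1<\dots<x_c$ of $A$.*

A *pattern* is a listed system together with points $0<x_1<\dots<x_c<1$. A function $G:[0,1]\to W$ *fits* the pattern if $(G(x_1),\dots,G(x_c))$ solves the system.

Fix $m$ and panels $S_1,\dots,S_T$ with $T\ge1$. Put $d=\dim W$ and $\gamma=1/(2m(d+1))$. Choose a prime
$$p>(2T^2+m)\,\gamma^{-T}, \tag{2}$$
and let $\omega=e^{2\pi i/p}$. Put $\nu_1=0$, and $\nu_s=(s-1)(p-1)p^{s-2}$ for $s\ge2$. Let $\Sigma_s$ be the unit sphere of $\mathbb C^{\nu_s+1}$. The group $\mathbb Z_p^T$ acts freely on $\Sigma=\Sigma_1\times\dots\times\Sigma_T$ by
$$a\cdot u=(\omega^{a_1}u_1,\dots,\omega^{a_T}u_T).$$
Finally, let $\mathcal X_s$ be the space of $W_{S_s}$-valued polynomials of degree at most $p^T+1$ that vanish at $0$ and $1$.

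**Lemma 4.** *There are polynomial maps $\Phi_s:\Sigma_s\to\mathcal X_s$ for $s\in[T]$, with values as small as we wish, such that the following holds for $0\le s\le T$. Take any function $G:[0,1]\to W$, any $u\in\Sigma_1\times\dots\times\Sigma_s$, and any patterns $(\pi_a)_{a\in\mathbb Z_p^s}$. If*
$$G+\sum_{r\le s}\Phi_r(\omega^{a_r}u_r)\ \text{ fits }\pi_a\quad\text{for every }a,$$
*then these patterns together use at least $(\gamma p)^s$ different points.*

**Lemma 5.** *For any continuous $y_1,\dots,y_T:\Sigma\to\mathbb R$ there is $u\in\Sigma$ with the following property for every $r$. If the function $a\mapsto y_r(a\cdot u)$ does not depend on $a_r$, then it depends only on $a_1,\dots,a_{r-1}$.*

## 5 Existence of Regular Protocols

Two kinds of queries suffice for every peelable type.

1. **Evaluate**$_\kappa(x,y)$: output $\int_x^yv_\kappa$.
2. **Solve**$_S$: the panel is given disjoint closed intervals $B_1,\dots,B_c$, linear combinations $\phi_1,\dots,\phi_c$ of the coordinates in $S$, and numbers $e_1,\dots,e_c$. It outputs any $y\in\prod_lB_l$ with $\sum_l\phi_i(F(y_l))=e_i$ for all $i$, or reports failure if there is none.

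To make answers unique on smooth instances, we add one convention. A panel with more than one density also reports failure if its densities are smooth and $\det(\phi_i(v(y_l)))$ vanishes somewhere on $\prod_lB_l$. For a panel with one density we only use $c=1$, and Solve is then a Cut query.

**Theorem 2.** *Fix a linear fairness notion and a family of panels. There is a single protocol, using only Evaluate and Solve, that halts with a fair allocation on every instance of peelable type. It is regular on these types.*

The densities need only be integrable here. The number of queries is finite, but we do not bound it. Theorems 1 and 2 immediately give the following.

**Corollary 1 (Universality).** *For a linear fairness notion, a family of panels and a class of instances, the following are equivalent:*

*(a) the class has a finite regular protocol;*

*(b) every type in the class is peelable;*

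*(c) the class has a finite regular protocol using only Evaluate and Solve.*

*If each panel is a single density, the protocol in (c) is a Robertson–Webb protocol.*

Thus, in classical cake cutting, replacing the Robertson–Webb queries by other continuous single-agent queries never makes an unsolvable linear notion solvable. By Example 1, the impossibility of exact equitable division [18] holds for every regular protocol with single-agent queries.

## 6 Protocols with Externalities

We return to normalized instances with externalities. The panel of a coalition consists of all the densities of its members.

**Theorem 3.** *Let $n\ge2$, and let queries be addressed to a fixed family of coalitions covering $N$. For each of proportionality, swap envy-freeness and swap stability, a finite regular protocol exists if and only if some coalition has at least $n-1$ members.*

When such a coalition exists, it divides the chore perfectly and the remaining agent assigns the pieces. So cut and choose generalizes, but only if all agents except one pool their information. Reversing the inequalities in the proof gives the same threshold for swap envy-freeness and swap stability on a cake that must be entirely allocated.

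Without externalities, envy-free chore division has a bounded protocol [13]. A very small departure from that model is enough to lose even finiteness.

**Theorem 4.** *Let $n\ge3$, and let queries be addressed to single agents. There is no finite regular protocol for swap envy-freeness, and hence none for swap stability, on either of the following classes:*

*(a) the instances in which $v_{i,j}=0$ for all $i\neq j$ except $(i,j)=(1,2)$;*

*(b) for any fixed $\epsilon>0$, the instances with $V_{i,j}([0,1])\le\epsilon$ for all $i\ne j$.*

Call the externalities *anonymous* if $v_{i,j}$ is the same for all $j\ne i$, as in the model of [17] for indivisible items.

**Theorem 5.** *For every $n\ge2$, the instances with anonymous externalities have a finite regular protocol for swap stability that uses only single-agent queries.*

## Appendix

### Preliminaries and Forced Equations

**Proof of Lemma 1.** Fix the outcomes of all branchings in a finite run. The instances of $\Omega$ with these outcomes are obtained by imposing finitely many successive open or closed conditions. They therefore form a locally closed set, on which the protocol is steady. There are countably many such sets, and they cover $\Omega$.

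The space $\Omega$ is open in a closed affine subspace of a Fréchet space, so it is a metrizable Baire space. Each locally closed set in it is a countable union of closed sets. By Baire's theorem, every nonempty open set contains a nonempty open subset of one of these closed sets. ∎

**Proof of Lemma 2.** For available $J$, the space $C=\{(\alpha_j\phi)_{j\in J}:\phi\in W^*\}$ lies in $E_J$ and has a nontrivial element. Each $\Delta_{jk}(C)$ is $0$ or $W^*$, and no $K_S$ equals $W^*$. Hence $C$ is a knot. ∎

### Nonexistence of Regular Protocols

**Proof of Lemma 3.** Choose $\eta$ so small that (1) has no solution in $\mathcal P_J$ for any unavailable $J$. For each available $J$, fix a knot $C_J$ and a basis of it.

Let $v\in\Omega_\eta$, let $A$ be fair with at most $m$ cuts, and let $J=\{j:|A_j|>0\}$. Then $V(A_j)=|A_j|(t+\xi_j)$ with $\|\xi_j\|<\eta$ for $j\in J$. So $J$ is available.

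Let the cuts be $z_1<\dots<z_h$, and let the successive intervals belong to $j_0,\dots,j_h$. For $f\in C_J$, the equation $\sum_jf_j(V(A_j))=b(f)$ reads
$$\sum_{l=1}^h(f_{j_{l-1}}-f_{j_l})(F(z_l))=b(f)-f_{j_h}(t). \tag{3}$$
Discard the cuts with $\Delta_{j_{l-1}j_l}(C_J)=0$, since they do not appear in (3). At least one cut remains. Otherwise every element of $C_J$ would be trivial, because every $j\in J$ occurs among $j_0,\dots,j_h$.

List the system (3), with $f$ running over the basis and one unknown for each remaining cut. It depends only on the sequence $j_0,\dots,j_h$, so the list is finite, and (ii) holds. For a remaining cut, $\Delta_{j_{l-1}j_l}(C_J)$ is contained in no $K_S$. This is (i). ∎

**Proof of Lemma 4.** For $s=0$ the claim says that a pattern has at least one point. Suppose that $\Phi_1,\dots,\Phi_{s-1}$ have been chosen and that the claim holds for $s-1$. Let $\mathcal H$ be the finite-dimensional space of real polynomial maps $\mathbb C^{\nu_s+1}\to\mathcal X_s$ of degree at most $p-1$. We show that the maps $\Phi\in\mathcal H$ for which the claim fails with $\Phi_s=\Phi$ lie in a semialgebraic set of dimension less than $\dim\mathcal H$. Such a set has empty interior, so an arbitrarily small $\Phi_s$ avoids it.

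*Describing a failure.* A failure uses $q<(\gamma p)^s$ points $x_1<\dots<x_q$. Its *discrete data* are $q$ and, for each $a$, the system of $\pi_a$ and the indices of its points. There are finitely many possibilities. Fix one that occurs in some failure.

Its *continuous data* $\theta$ are $u$, the points $x_i$, and the values $G(x_i)\in W$. Since $\dim\Sigma_r=2\nu_r+1\le2Tp^{s-1}$ for $r\le s$, these range over a semialgebraic set of dimension at most
$$2T^2p^{s-1}+(d+1)(\gamma p)^s. \tag{4}$$
The conditions of fitting are polynomial equations in $(\theta,\Phi)$. For fixed $\theta$ they are affine in $\Phi$. We bound their rank from below.

*The rank of one layer.* Fix $e\in\mathbb Z_p$ and consider the patterns $\pi_a$ with $a_s=e$. In an actual failure, apply the claim for $s-1$ to the function $G+\Phi(\omega^eu_s)$. It shows that these patterns use at least $(\gamma p)^{s-1}$ of the $q$ points. This is a property of the discrete data alone.

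The equations of these patterns involve $\Phi$ only through the values
$$g_{e,i}=\Phi(\omega^eu_s)(x_i)\in W_{S_s}\qquad(1\le i\le q).$$
Regard their linear parts as functionals on $(W_{S_s})^q$. Each involves at most $m$ indices $i$. By Lemma 3(i), every index used by the layer is involved in one of them. A basis chosen among these functionals must still involve every such index. Their rank is therefore at least $(\gamma p)^{s-1}/m$.

*Adding the layers.* The $p$ points $\omega^eu_s$ are distinct, and the $x_i$ are at most $p^T$ distinct points of $(0,1)$. Interpolating in each of the two arguments shows that $\Phi\mapsto(g_{e,i})_{e,i}$ maps $\mathcal H$ onto $(W_{S_s})^{pq}$. So the ranks of the $p$ layers add up. For every $\theta$, the solutions $\Phi$ form an empty set or an affine subspace of codimension at least
$$\frac{p(\gamma p)^{s-1}}m=2(d+1)(\gamma p)^s. \tag{5}$$

By (2), $(\gamma p)^s>2T^2p^{s-1}$, so (5) exceeds (4). The dimension of a semialgebraic set is at most the dimension of a projection plus the largest dimension of its fibres, and projections do not increase dimension [6]. Hence the set of solutions $(\theta,\Phi)$, and its projection to $\mathcal H$, have dimension less than $\dim\mathcal H$. Taking the finite union over the discrete data completes the induction. ∎

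**Proof of Lemma 5.** For $\chi\in\mathbb Z_p^T$, define
$$\hat y_{r,\chi}(u)=\sum_{a\in\mathbb Z_p^T}\omega^{-\langle\chi,a\rangle}\,y_r(a\cdot u).$$
Then $\hat y_{r,\chi}(a\cdot u)=\omega^{\langle\chi,a\rangle}\hat y_{r,\chi}(u)$. So $\hat y_{r,\chi}$ is a section of a complex line bundle $L_\chi$ over $\Sigma/\mathbb Z_p^T$, which is a product of lens spaces.

For $\chi\ne0$, let $\operatorname{top}(\chi)$ be the position of its last nonzero coordinate. Let $\Lambda$ be the set of pairs $(r,\chi)$ with $\chi\neq0$, $\chi_r=0$ and $\operatorname{top}(\chi)>r$. Exactly $(s-1)(p-1)p^{s-2}=\nu_s$ of these pairs have $\operatorname{top}(\chi)=s$.

By the cohomology of lens spaces [16, Example 3.41] and the Künneth formula, the mod $p$ cohomology of $\Sigma/\mathbb Z_p^T$ contains the ring
$$\mathbb F_p[z_1,\dots,z_T]\big/(z_1^{\nu_1+1},\dots,z_T^{\nu_T+1}).$$
Here $z_s$ is the first Chern class of the line bundle of the $s$-th basic character. The mod $p$ Euler class of $\bigoplus_{(r,\chi)\in\Lambda}L_\chi$ is
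$$\prod_{(r,\chi)\in\Lambda}(\chi_1z_1+\dots+\chi_Tz_T).$$

Consider the coefficient of $z_1^{\nu_1}\cdots z_T^{\nu_T}$. Only $\nu_T$ factors contain $z_T$, so each of them must contribute $z_T$. Among the other factors only $\nu_{T-1}$ contain $z_{T-1}$, and so on. The coefficient is therefore $\prod\chi_{\operatorname{top}(\chi)}$, which is nonzero in $\mathbb F_p$. Thus the Euler class is nonzero, and every section of the bundle has a zero. Choose $u$ with $\hat y_{r,\chi}(u)=0$ for all $(r,\chi)\in\Lambda$.

Suppose now that $y_r(a\cdot u)$ does not depend on $a_r$. Then $\hat y_{r,\chi}(u)=0$ also whenever $\chi_r\neq0$. The only Fourier coefficients left have $\chi_r=\dots=\chi_T=0$. Fourier inversion gives the claim. ∎

**Proof of Theorem 1.** Take $\eta$ from Lemma 3. Suppose that a protocol is steady and outputs fair allocations on a nonempty open set $U\subseteq\Omega_\eta$. Let it consult $S_1,\dots,S_T$ and use at most $m\ge1$ cuts. Adding a constant query if necessary, assume $T\ge1$.

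Fix $v^0\in U$, with cumulative function $F^0$. Take the maps $\Phi_s$ of Lemma 4. For $u\in\Sigma$, let $v^u$ be the derivative of
$$F^0+\Phi_1(u_1)+\dots+\Phi_T(u_T).$$
It takes values in $W$ and has integral $t$. If the $\Phi_s$ are small enough, then $v^u\in U$ for all $u$. Let $y_r(u)$ be the $r$-th answer on $v^u$. These functions are continuous. Choose $u$ by Lemma 5, and consider the $p^T$ instances $v^{a\cdot u}$.

We claim that $y_r(a\cdot u)$ depends only on $a_1,\dots,a_{r-1}$. Assume this for the earlier answers. They determine the $r$-th query, which is therefore unaffected by changing $a_r$. Changing $a_r$ alters the instance by a $W_{S_r}$-valued function, so it leaves the densities of $S_r$ unchanged as well. Hence $y_r(a\cdot u)$ does not depend on $a_r$, and Lemma 5 proves the claim.

The whole transcript, and with it the output, thus depends only on $a_1,\dots,a_{T-1}$. Together the outputs use at most $mp^{T-1}$ different cuts.

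On the other hand, every output is fair. By Lemma 3(ii), the cumulative function of each instance fits a pattern whose points are cuts of the corresponding output. Lemma 4, with $G=F^0$, shows that there are at least $(\gamma p)^T$ different cuts. By (2), $(\gamma p)^T>mp^{T-1}$, a contradiction. ∎

### Existence of Regular Protocols

**Proof of Theorem 2.** Let $v$ have peelable type $(W,t)$, and let $J$ be an available set for which $E_J$ contains no knot.

*Peeling.* Put $E^0=E_J$. If $E^{s-1}$ has a nontrivial element, then, since it is not a knot, there are $j_s,k_s\in J$ and a panel $S_s$ with
$$0\ne U_s:=\Delta_{j_sk_s}(E^{s-1})\subseteq K_{S_s}.$$
Put $E^s=\{f\in E^{s-1}:f_{j_s}=f_{k_s}\}$, so that $E^{s-1}/E^s\cong U_s$. The process ends with a space $E^\ell$ of trivial elements. Write $c_s=\dim U_s$.

*Plans.* A *plan* consists of:

- a dyadic partition $\mathcal G$ of $[0,1]$;
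- a set $J$ and a sequence of triples $(j_s,k_s,S_s)$;
- disjoint closed *windows* $B_{s,l}$ with rational endpoints;
- an allocation of the rest of the chore among $J$, with rational cuts.

Each window will contain one knife. The part of $B_{s,l}$ to the left of its knife goes to $j_s$, and the part to the right goes to $k_s$.

To execute a plan, the protocol evaluates the cells of $\mathcal G$ and uses the span of their values in place of $W$. It computes the spaces $E^s$. It checks that they form a peeling as above, with $c_s$ windows at stage $s$.

Then, for $s=\ell,\dots,1$, it places the knives of stage $s$ so that all equations of $E^{s-1}$ hold, those of $E^s$ holding already. These equations do not involve the knives of stages below $s$, because $f_{j_r}=f_{k_r}$ for $f\in E^{s-1}$ and $r<s$. All other values that they need can be obtained by Evaluate queries. The knives of stage $s$ enter only through $U_s\subseteq K_{S_s}$. So this is one Solve query to $S_s$.

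Finally the protocol evaluates the resulting allocation and halts if it is fair. If any check or query fails, it moves to the next plan. There are countably many plans, and each takes finitely many queries. It remains to find one that succeeds.

*The target.* Choose $\mathcal G$ so that the vectors $V(I)$, $I\in\mathcal G$, span $W$. Choose a linear map $\beta:W\to\mathbb R^{\mathcal G}$ with $\xi=\sum_I\beta_I(\xi)V(I)$. By availability there is $M\in\mathcal P_J$ of the form (1) with $|\beta_I(\xi_j)|<1$ for all $I$ and $j$. For fixed weights $w_j$ this condition is open, so we may take $M$ in the relative interior of $\mathcal P_J$.

The equations of $E_J$ define the affine hull of $\mathcal P_J$. So there is $\delta>0$ such that an allocation among $J$ is fair whenever it satisfies these equations and its values are within $\delta$ of $M$.

*The windows.* The derivatives $F'(x)$, taken over any set of full measure, span $W$. Hence we can choose distinct points $x_{s,l}\in(0,1)$ at which $F$ is differentiable, such that for each $s$ the vectors $F'(x_{s,l})$, $l\in[c_s]$, induce a basis of $U_s^*$. Define
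$$\Psi_s(y)=\Big(\phi\mapsto\sum_l\phi\big(F(y_l)-F(x_{s,l})\big)\Big)\in U_s^*.$$
This map is continuous, and it has an invertible derivative at $x_s=(x_{s,l})_l$. By Brouwer's fixed point theorem, it maps every neighbourhood of $x_s$ onto a neighbourhood of $0$.

Choose windows containing the points $x_{s,l}$ in their interiors, for $s=1,\dots,\ell$ in this order. Let $\rho_s>0$ be the radius of a ball about $0$ contained in $\Psi_s(\prod_lB_{s,l})$. Let $\sigma_s=\sum_l\|V(B_{s,l})\|_1$. Take the windows of stage $s$ so short that $\sigma_s$ is as small as required below, compared with $\delta,\rho_1,\dots,\rho_{s-1}$. If the densities of $S_s$ are smooth, also take them so short that the determinant in the Solve query does not vanish on their product.

*The rest of the chore.* Let $B$ be the union of the windows, and put $t'=t-V(B)$. Let $R_j$ be the value of agent $j$'s part of $B$ when the knives are at the points $x_{s,l}$. Define $\xi'_j$ by $M_j-R_j=w_j(t'+\xi'_j)$. Then $\sum_jw_j\xi'_j=0$.

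If $B$ is small, then $\xi'_j$ is close to $\xi_j$. Moreover, there is a linear map $\beta'$ close to $\beta$ with $\xi=\sum_I\beta'_I(\xi)V(I\setminus B)$ on $W$. The numbers
$$\lambda_{j,I}=w_j\big(1+\beta'_I(\xi'_j)\big)$$
are then positive, sum to $1$ over $j$, and satisfy $\sum_I\lambda_{j,I}V(I\setminus B)=M_j-R_j$.

Split each $I\setminus B$ into short intervals, and divide each of them in rational proportions close to $(\lambda_{j,I})_j$. As the subdivision becomes finer, the indicator functions of the pieces converge weakly to these fractions. So we can fix an allocation of the rest such that, with the knives at the $x_{s,l}$, the values are within $\tau$ of $M$. Here $\tau>0$ is as small as we wish compared with $\delta$ and all the $\rho_s$.

*Success.* Suppose the knives of stages above $s$ have been placed and the equations of $E^s$ hold. For $s=\ell$ this is automatic. Imagine the remaining knives at the points $x_{r,l}$. The residual
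$$f\mapsto b(f)-\sum_jf_j(V(A_j))$$
is linear on $E^{s-1}$ and vanishes on $E^s$, so it defines an element of $U_s^*$. Its norm is at most a constant times $\tau+\sigma_{s+1}+\dots+\sigma_\ell$, where the constant depends only on the peeling and the norms. By our choices this is less than $\rho_s$.

Moving the knives of stage $s$ to $y$ subtracts $\Psi_s(y)$ from the residual. Hence the Solve query has a solution, and any solution makes the equations of $E^{s-1}$ hold. At the end, all equations of $E_J$ hold, and the values are within a constant times $\tau+\sum_s\sigma_s$ of $M$. By our choices this is less than $\delta$, so the allocation is fair.

*Regularity.* The computations within a plan consist of linear algebra and linear programming. They use finitely many arithmetic operations and comparisons. Evaluate is continuous.

On $\Omega$, nonvanishing of the determinant on the compact box of a Solve query is an open condition. For a panel with one density it always holds, since the protocol only asks about a density that it has observed to be nonzero. When it holds, the solution is unique. Indeed, two solutions $y\neq y'$ would give a linear dependence among the averages of the columns $(\phi_i(v(\cdot)))_i$ between $y_l$ and $y'_l$. But the determinant of these averages is an average of determinants of one strict sign.

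By compactness, solvability is a closed condition, and the unique solution depends continuously on the data. Lemma 1 now applies. ∎

### Protocols with Externalities

For a density $g$, write $g(X)=\int_Xg$. Swap envy-freeness of $i$ towards $j$ says that
$$(v_{i,i}-v_{i,j})(A_i)\le(v_{i,i}-v_{i,j})(A_j). \tag{6}$$
It is unaffected by rescaling an agent's densities, so we omit normalizing constants when using it. The deductions below only combine linear inequalities, so they hold for every point of every $\mathcal P_J$.

**Proof of Theorem 3.** Suppose a coalition contains agents $1,\dots,n-1$, and let $S$ be its panel. Consider the linear notion requiring that $V_{i,j}(A_k)$ be independent of $k$ for all $i<n$ and all $j$. For every type, $N$ is available through $M_k=t/n$. The space $E_N$ is spanned by trivial elements and by elements with all coordinates in $K_S$. So every $\Delta_{jk}(E_N)$ lies in $K_S$, and there is no knot.

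Theorem 2 finds such a partition. Evaluate its pieces, and permute them so as to minimize agent $n$'s disutility. No swap helps agent $n$, and the other agents are indifferent to all swaps. The result is swap stable, and hence also swap envy-free and proportional.

Conversely, suppose every coalition has at most $n-2$ members, so that $n\ge3$. Let $g_1,\dots,g_{n-1}$ be linearly independent probability densities, and let $g_n$ be their average. We give two types. In both, agent $i$'s densities are multiples of $g_i$, and fairness forces
$$g_i(A_1)\le\tfrac1n\quad(i<n),\qquad g_n(A_1)\ge\tfrac1n. \tag{7}$$
Densities that are not mentioned are zero.

*Proportionality.* Put $v_{i,1}=g_i$ for $i<n$, and $v_{n,j}=g_n/(n-1)$ for $j\ge2$. Proportionality is then exactly (7).

*Swap envy-freeness.* Put $v_{i,i}=g_i$ for all $i$. For $1<i<n$, put $v_{i,1}=2g_i$ and $v_{n,i}=2g_n$. By (6):

- $g_1(A_1)\le g_1(A_j)$ for all $j$;
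- $g_i(A_1)\le g_i(A_i)\le g_i(A_j)$ for $1<i<n$ and $j\neq1$;
- $g_n(A_1)\ge g_n(A_n)\ge g_n(A_j)$ for $j\ne1$.

Averaging over $j$ gives (7).

Since $g_n$ is the average of the other $g_i$, all inequalities in (7) are equalities. In both types, therefore, $M_1=t/n$ on every $\mathcal P_J$. So an available $J$ contains agent $1$ and some other agent. Also $\dim W=n-1$, while $\dim K_S\le n-2$ for every panel. Lemma 2 applies with $\alpha=(1,0,\dots,0)$, and Theorem 1 excludes a finite regular protocol. A protocol for swap stability would be one for swap envy-freeness, so it is excluded too. ∎

**Proof of Theorem 4.** (a) Take linearly independent probability densities $g_1,g_2$. Put
$$v_{1,1}=g_1,\quad v_{1,2}=2g_1,\quad v_{2,2}=g_2,\quad v_{3,3}=g_1+g_2,\quad v_{i,i}=g_1\ \ (i\ge4),$$
with all other densities zero. By (6),
$$g_1(A_2)\le g_1(A_1)\le g_1(A_3),\qquad g_2(A_2)\le g_2(A_3),\qquad(g_1+g_2)(A_3)\le(g_1+g_2)(A_2).$$
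All of these must be equalities, so $M_2=M_3$.

This common value is not zero. Otherwise $g_1(A_1)=0$, and $g_1(A_i)\le g_1(A_2)=0$ for $i\ge4$, contradicting $g_1([0,1])=1$. So every available $J$ contains $2$ and $3$. Here $\dim W=2$ and each $K_S$ has dimension $1$. Apply Lemma 2 with $\alpha=(0,1,-1,0,\dots,0)$, and then Theorem 1.

(b) We may assume $\epsilon<1/n$. For $i\neq j$ put $\mu_{ij}(w)=w_{i,i}-w_{i,j}$. Consider the type
$$W=\{w:\mu_{ij}(w)=\mu_{ji}(w)\text{ for all }i\ne j\},\qquad t_{i,j}=\epsilon\ \ (i\ne j),\qquad t_{i,i}=1-(n-1)\epsilon.$$
The two inequalities (6) for a pair $\{i,j\}$ force $\mu_{ij}(M_i)=\mu_{ij}(M_j)$. Since $\mu_{ij}(t)>0$, only $J=N$ is available. Let $C\subseteq E_N$ be the span of these equations.

For distinct $j,k,l$, the space $\Delta_{jk}(C)$ contains $\mu_{jk}$, $\mu_{jl}$ and $\mu_{kl}$. Any agent $i$ lies outside one of these three pairs, say $\{a,b\}$. Let $w$ have $w_{a,b}=w_{b,a}=-1$ and all other entries zero. Then $w$ lies in $W$, it is invisible to agent $i$, and $\mu_{ab}(w)=1$. So $\Delta_{jk}(C)$ is contained in no $K_S$. Hence $C$ is a knot, and Theorem 1 applies. ∎

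**Proof of Theorem 5.** Fix a type with anonymous externalities. The functional $\mu_i(w)=w_{i,i}-w_{i,j}$ on $W$ does not depend on $j\ne i$. Swap stability reduces to the inequalities $\mu_i(M_i-M_j)\le0$. The point $M_j=t/n$ makes all of them tight, and it shows that $N$ is available.

The space $E_N$ is spanned by the trivial elements and by the inequalities that are tight on all of $\mathcal P_N$. By Farkas' lemma there are $\lambda_{ij}\ge0$, positive for all these inequalities, such that $\sum_{i,j}\lambda_{ij}\mu_i(M_i-M_j)=0$ whenever $\sum_jM_j=0$. This expression is unchanged by adding one vector to every $M_j$, so it vanishes identically. Thus
$$\Big(\sum_j\lambda_{ij}\Big)\mu_i=\sum_j\lambda_{ji}\mu_j\qquad\text{for all }i.$$

These are the stationarity equations of the Markov chain with rates $\lambda_{ij}$. Their real solutions are spanned by the stationary distributions of the closed communicating classes. Hence $\mu_i=0$ at transient states. On each closed class $R$, the $\mu_i$ are positive multiples of a single functional $\mu_R$.

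Consequently every $f\in E_N$ is a trivial element plus a sum of elements $(\alpha_j\mu_R)_j$, where $\alpha$ is supported on a closed class $R$ and sums to zero. If $f$ is nontrivial, then $f_j\ne f_k$ for some $j,k$ in the same class $R$. For this pair, $\Delta_{jk}(E_N)\subseteq\mathbb R\mu_R$, which lies in the space $K_S$ of agent $j$'s panel. So no subspace containing $f$ is a knot. Theorem 2 gives the protocol. ∎

## Discussion

For linear fairness notions, the existence of a finite regular protocol depends on which densities may be consulted together. Beyond evaluations and cuts that solve linear equations, the choice of queries makes no difference. With externalities, exact fairness on all instances requires $n-1$ agents to answer jointly.

Our theorems do not cover outputs with infinitely many cuts, or moving-knife procedures in which several agents react to one another in continuous time. They also do not cover requirements such as connectedness, which are not linear in the values. The protocol of Theorem 2 is an unbounded search. It remains open whether universality also holds for bounded protocols: can continuous queries give a bounded protocol for a linear notion on which every Robertson–Webb protocol is unbounded?
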